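# On Dequantized Sampling at High Precision: Two-Sided Pools and Tight Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum singular value transformation (QSVT) samples from the output of a matrix polynomial at a cost that is polylogarithmic in the inverse precision $1/\Delta$. Its known dimension-free classical counterparts pay a power of $1/\Delta$, at best $1/\Delta^2$. Chia, Gilyén, Li, Lin, Tang and Wang asked whether logarithmic dependence is classically possible for sampling and, if not, whether a mildly stronger classical model allows it. We answer both questions. In their model, which gives sampling access to the rows of a matrix, the optimal expected cost for total variation error $\Delta$ is $\Theta(1/\Delta)$. With the same access to the columns as well, it is $\Theta(\log(1/\Delta))$ at fixed degree. In general it is polynomial in the degree and in $\log(1/\Delta)$. The algorithm resembles empirical leverage score sampling: candidates are scored on finite pools, and the two sides of the matrix play interchangeable roles. The same estimator removes the exponential advantage in precision of the quantum sampler for optimized random features.

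## I. Introduction

Many quantum algorithms for machine learning apply a function of a data matrix to a vector and measure the result. QSVT [1] provides a common framework for these algorithms, covering regression, recommendation and Hamiltonian simulation. When the data is suitably stored, their running time is polylogarithmic both in the dimension and in the inverse precision.

Starting with Tang [2], a line of work on *dequantization* has removed the first of these advantages. Classical algorithms with length-squared sampling access can simulate QSVT in time independent of the dimension [3], [4], and the remaining gap in the Frobenius norm was recently shown to be quartic [5]. The second advantage has survived. The dependence on the inverse precision is sextic in [3] and quadratic in [4]. Polynomial dependence is unavoidable for estimating a number, even on a quantum computer, but that argument does not apply to drawing a sample. Chia et al. [3, Sec. 1.6] therefore asked whether classical *sampling* can depend logarithmically on the precision, either in their model or in a mildly stronger one.

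There are two *obstacles*. (i) Existing algorithms approximate the output vector before sampling from it, so they inherit the cost of estimation. (ii) Each output probability is the *square* of a mean that may vanish. No classical procedure produces an event with exactly this probability from independent samples [7], and this impossibility is the basis of a known quantum advantage [8].

Our algorithm resembles the empirical leverage score sampling of Shahrampour and Kolouri [6]. They approach an intractable distribution over random features by drawing candidates from a simple distribution and scoring them on finite pools of inputs and features. Their analysis exchanges the roles of inputs and features, so that a concentration result for one side serves the other. We draw pools alternately from the two sides of a matrix. The result is a *bounded* score with exponentially small bias, which addresses (i). Two random walks then turn such scores into an event whose probability is the squared mean, up to error $\delta$. They use $O(\log(1/\delta))$ scores on average, which addresses (ii).

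This gives polylogarithmic dependence on the precision for every QSVT polynomial (Theorem 1). The use of both sides is necessary, since with access to only one side the optimal cost is $\Theta(1/\Delta)$ (Theorem 2). The logarithm and the use of expected time are also necessary (Theorem 3).

## II. Problem Formulation

**Preliminaries:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^*$ for the conjugate transpose. For $v\neq0$, $\mathcal D_v$ is the distribution $\mathcal D_v(j)=|v(j)|^2/\|v\|^2$. The Chebyshev polynomials are $T_k$ and $U_k$; on $[-1,1]$ they satisfy $|T_k|\le1$ and $|U_k|\le k+1$. Oracle calls, real arithmetic and coins of known bias have unit cost. A distribution is *accessible* if we can sample from it and evaluate its probabilities.

### A. Sampling From a Singular Value Transformation

Let $A$ be a complex matrix with $\|A\|_F=1$, and let $b$ be a unit vector. Let $P$ be an even or odd polynomial of degree $d\ge1$ with $|P|\le1$ on $[-1,1]$. As in [3], the output vector is

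$$
v=\begin{cases}f(A^*A)\,b&\text{if }P(t)=f(t^2),\\ A\,f(A^*A)\,b&\text{if }P(t)=t f(t^2).\end{cases}
$$

Given $\Delta\in(0,1/2]$ and a number $0<\nu\le\|v\|$, a *$\Delta$-sampler* outputs an index whose law is within total variation distance $\Delta$ of $\mathcal D_v$. QSVT does this with $O(d/\nu)$ expected uses of a block-encoding built from the rows of $A$ [1].

### B. One-Sided and Two-Sided Access

Sampling-and-query access $\mathrm{SQ}(x)$ to a vector provides its entries, its norm and samples from $\mathcal D_x$. For a matrix, $\mathrm{SQ}(A)$ provides this access to each row and to the vector of row norms.

We call the model of [3], consisting of $\mathrm{SQ}(A)$ and $\mathrm{SQ}(b)$, *one-sided*. The *two-sided* model, used for instance in [5], adds $\mathrm{SQ}(A^*)$. It is obtained by storing the matrix a second time, by columns.

The two sides can be treated together through the Hermitian dilation

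$$
M=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.\tag{1}
$$

Applying $P(M)$ to $(0;b)$ gives $v$ padded with zeros. When working with $M$, we identify $b$ and $v$ with their padded versions.

### C. Pools and Empirical Scores

An *atom* is a vector $z$ whose entries we can evaluate, together with an accessible distribution $r_z$ such that $|z(j)|^2\le r_z(j)$ for all $j$. In particular $\|z\|\le1$. Every unit vector with SQ access is an atom.

We store a vector as a list $y=\sum_t\alpha_tz_t$ of atoms and coefficients, and we add vectors by concatenating their lists. Define

$$
\operatorname{mass}(y)=\sum_t|\alpha_t|,\qquad r_y=\frac{1}{\operatorname{mass}(y)}\sum_t|\alpha_t|\,r_{z_t}.
$$

By Cauchy–Schwarz,

$$
|y(j)|^2\le\operatorname{mass}(y)^2\,r_y(j).\tag{2}
$$

Evaluating $y(j)$ or $r_y(j)$, or sampling from $r_y$, takes time linear in the length of the list.

Let $\rho$ be an accessible distribution, and let $a$ be a vector of computable weights with $|a(j)|^2\le2\rho(j)$. The operation $\mathsf{Pool}(y;a,\rho)$ draws $s$ independent indices $j_1,\dots,j_s$ from $q=(\rho+r_y)/2$ and returns them with the scores

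$$
\zeta_t=\frac{a(j_t)\,y(j_t)}{q(j_t)}.
$$

If $\operatorname{mass}(y)=0$, all scores are zero. Terms with coefficient zero are dropped from all lists.

### D. Sampling Based on Two-Sided Pools

The algorithms use the matrix only through the following property.

**Assumption 1.** *$M$ is Hermitian and $\|M\|\le1$. Its $j$-th column is $w(j)\,m_j$, where $m_j$ is an atom, $w(j)\ge0$ is computable, and $w(j)^2\le2\pi(j)$ for an accessible distribution $\pi$.*

Under two-sided access, the dilation (1) satisfies Assumption 1 with $w(j)$ the norm of column $j$ and $\pi(j)=w(j)^2/2$.

> **Algorithm 1: Two-Sided Pool Estimate**
>
> **Input:** atoms $u,b$, a polynomial $g=\sum_{l<d}\gamma_lT_l$, a pool size $s$.
>
> 1. Set $y_0=b$.
> 2. For $k=0,\dots,d-2$, run $\mathsf{Pool}(y_k;w,\pi)$ and form $h_k=\frac1s\sum_t\zeta_t\,m_{j_t}$. Set
> $$y_1=h_0,\qquad y_{k+1}=2h_k-y_{k-1}\quad(k\ge1).\tag{3}$$
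> 3. Set $z=\sum_{l<d}\gamma_ly_l$ and run $\mathsf{Pool}(z;\bar u,r_u)$.
>
> **Output:** the average $X$ of the scores in the last pool.

For the dilation, the vectors $y_k$ alternate between the column side and the row side of $A$. We put $\Gamma=\sum_l|\gamma_l|$ and call $\widetilde X=X\,\mathbf 1\{|X|\le5\Gamma\}$ the *clipped* output.

> **Algorithm 2: Squaring Coin**
>
> **Input:** a source of i.i.d. signs, a tolerance $\delta\in(0,1/2]$.
>
> 1. Set $N=\lceil6/\delta\rceil$ and $\Lambda=\ln(8N/\delta)$. Start two walks at $S_0=S_0'=0$.
> 2. For $t=1,\dots,N$, add a fresh sign to each walk. If $S_t=0$ or $S_t'=0$, reject. Otherwise, if $t=N$ or $\min\{S_t^2,S_t'^2\}\ge2\Lambda t$, accept.

> **Algorithm 3: High-Precision Sampling**
>
> **Input:** $M$, $b$, $P$, $\nu$, $\Delta$. Set
> $$g(t)=\frac{P(t)-P(0)}t,\quad B=2+10\Gamma,\quad\delta=\frac{\Delta\nu^2}{4B^2},\quad s=\Big\lceil168\,d^3\ln\frac{4^{d+1}d}{\delta}\Big\rceil.$$
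>
> 1. Draw a candidate $i$ from $Q(i)=\frac12\big(|b(i)|^2+\pi(i)\big)$. Choose $\Re$ or $\Im$ with a fair coin.
> 2. Run Algorithm 2. To generate each sign, run Algorithm 1 afresh with $u=m_i$ and compute
> $$Y=\frac{P(0)\,b(i)+w(i)\,\widetilde X}{B\sqrt{Q(i)}}.$$
> Then draw a sign whose mean is the chosen part of $Y$.
> 3. If Algorithm 2 accepts, output $i$. Otherwise return to step 1.

**Remark 1** (Where the work goes). Algorithm 3 never computes an accurate approximation of $v$. Resolving an amplitude of size $\mu$ takes about $\mu^{-2}$ scores, but both walks survive that long only with probability about $\mu^2$.

## III. Theoretical Guarantees

We now state the main result. None of the bounds depends on the dimensions of $A$.

**Theorem 1.** *Let Assumption 1 hold, and let $b$ be a unit vector with $\mathrm{SQ}(b)$. Let $P$ be any complex polynomial of degree $d\ge1$ with $|P|\le1$ on $[-1,1]$, and suppose $v=P(M)b$ has norm at least $\nu$. Put $L=\log(2d/(\nu\Delta))$. Then Algorithm 3 is a $\Delta$-sampler for $\mathcal D_v$ with expected time*

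$$
O\!\left(d^{10}(d+L)^2L/\nu^2\right).
$$

*A variant with pool size one has expected time $2^{O(d)}L/\nu^2$.*

Theorem 1 thus applies to every QSVT under two-sided access. If $A$ is Hermitian, we may take $M=A$, and one-sided access suffices. For general matrices it does not.

**Theorem 2.** *In the one-sided model:*

*(a) There is a $\Delta$-sampler with expected time $\mathrm{poly}(d)/(\nu^4\Delta)$.*

*(b) For $P(t)=t^2$, $\nu=1/3$ and $\Delta\le1/4$, every $\Delta$-sampler makes at least $\lfloor1/(4\Delta)\rfloor$ oracle calls in expectation on some input. This holds even if a call may return an entire row.*

**Theorem 3.** *In the two-sided model, let $P(t)=t^2$, $\nu=1/3$ and $\Delta\le1/1600$. For every $\Delta$-sampler:*

*(a) On some input, the expected number of oracle calls is at least $\frac14\log_2\frac1{10\Delta}$.*

*(b) The worst-case number of oracle calls is at least $1/(200\Delta)$.*

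**Interpretation:** For fixed $P$ and $\nu$, the dependence on the precision is as follows. The upper bounds hold for every $P$, and the lower bounds already hold for $P(t)=t^2$.

| Access | Expected time | Worst-case time |
|---|---|---|
| One-sided | $\Theta(1/\Delta)$ | $\widetilde\Theta(1/\Delta)$ |
| Two-sided | $\Theta(\log(1/\Delta))$ | $\widetilde\Theta(1/\Delta)$ |

Here $\widetilde\Theta$ hides one factor of $\log(1/\Delta)$. The worst-case upper bound comes from stopping the sampler of Theorem 2(a) after $O(\log(1/\Delta))$ trials.

The first question of [3] therefore has a negative answer and the second a positive one. The exponential advantage in precision is real in their model. It disappears, in expected time, once the classical algorithm can sample from both sides of the matrix.

**Example 1** (Linear systems). Suppose the nonzero singular values of $A$ are at least $\sigma$ and $b$ lies in the range of $A$. Take

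$$
K=\lceil\sigma^{-2}\ln(2/\Delta)\rceil,\qquad P(t)=\frac{1-(1-t^2)^K}{t\sqrt K}.
$$

The numerator is at most $\min\{1,Kt^2\}$, so $|P|\le1$. Applied to $A^*$, this polynomial gives $A^+b/\sqrt K$ with relative error at most $\Delta/2$, and we may take $\nu=1/(2\sqrt K)$. Under two-sided access, we can therefore sample from $\mathcal D_{A^+b}$ within $\Delta$ in expected time $\mathrm{poly}(1/\sigma,\log(1/\Delta))$.

For ridge leverage scores, the regularization keeps the relevant mean away from zero. The squaring coin is then unnecessary, and the guarantee holds in the worst case.

**Corollary 4.** *Let $p$ and $\tau$ be accessible distributions on finite sets $\mathcal X$ and $\Omega$. Let $\kappa:\Omega\to[0,1]$ and $\phi:\mathcal X\times\Omega\to\mathbb C$ be computable, with $|\phi|=1$. Define $A_{x\omega}=\sqrt{p(x)\tau(\omega)\kappa(\omega)}\,\phi(x,\omega)$, and let $0<\lambda\le\|A\|_F^2$. The distribution proportional to*

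$$
\ell(\omega)=\big[A^*(AA^*+\lambda I)^{-1}A\big]_{\omega\omega}
$$

*can be sampled within $\Delta$ in worst-case time $\lambda^{-14}\,\mathrm{polylog}(1/(\lambda\Delta))$.*

**Remark 2** (Optimized random features). This is Bach's optimized distribution [9], in the discretized form sampled by the quantum algorithm of [10]. There $\tau$ is uniform, $\kappa$ is the spectral weight divided by its maximum $Q_{\max}$, and $\lambda=\epsilon/Q_{\max}$ for a regularizer $\epsilon$. Our condition on $\lambda$ says that $\epsilon$ is at most the diagonal value of the kernel. The recent dequantization [11] takes time $\widetilde O(\lambda^{-18}\Delta^{-6})$ with the same oracles. Corollary 4 improves the dependence on $\Delta$ exponentially.

All proofs are in the Appendix.

## IV. Related Literature

**Dequantization:** Subsampling both rows and columns by squared length goes back to Frieze, Kannan and Vempala [12]. The envelope (2) is a form of Tang's rejection sampler for linear combinations [2].

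The closest algorithm to ours is that of Bakshi and Tang [4]. They run a Chebyshev-type recurrence with fresh unbiased sketches, and they sample from mixtures of two length-squared distributions. We borrow both devices. Their aim is an accurate vector, whereas ours is a crude bounded scalar with a very accurate mean. The elementary estimator in Theorem 2(a) is the row-and-column estimator of Gilyén, Song and Tang [13]. The lower bounds of [5] concern the Frobenius norm at constant precision and are complementary to ours.

**Empirical leverage scores:** Scoring a pool of candidate features on a pool of inputs was used experimentally in [14] and analyzed in [6]. In that scheme a single pair of pools is drawn, and its size grows polynomially with the inverse precision. Here the pools are redrawn for every score, and their size grows logarithmically.

**Bernoulli factories:** Keane and O'Brien [7] characterized the functions of an unknown bias that can be simulated exactly. The squared mean of a sign is excluded because of its interior zero, although a quantum device can simulate it [8]. Random walks have been used to build factories in [15], [16]. For the doubling function, staying within $\delta$ of the forbidden boundary costs $\Theta(1/\delta)$ expected flips [17]. Lemma 7 below shows that the square is exponentially cheaper.

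**Complement sampling:** The instance in Theorem 2(b) is related to the task of sampling outside a hidden set [18]. In our instance the required preference for the complement is only of order $\Delta$, which is what makes it compatible with unit Frobenius norm.

**Concluding remarks:** We have not optimized the exponents of $d$ and $\lambda$. It remains open whether a single power of $\log(1/\Delta)$ can be achieved together with polynomial dependence on $d$.

## V. Appendix

### A. The error of normalization

**Lemma 5.** *Suppose a trial outputs $j$ with probability $\alpha(j)$ and otherwise fails. Let $\beta\ne0$ be a nonnegative vector with $\|\alpha-\beta\|_1\le\Delta\|\beta\|_1$, where $\Delta\le1/2$. Repeating the trial until it succeeds gives a law within total variation $\Delta$ of $\beta/\|\beta\|_1$. The expected total time is at most $2/\|\beta\|_1$ times the expected time of one trial.*

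*Proof.* The output law is $\alpha/\|\alpha\|_1$, and

$$
\Big\|\frac{\alpha}{\|\alpha\|_1}-\frac{\beta}{\|\beta\|_1}\Big\|_1\le\frac{\|\alpha-\beta\|_1+\big|\|\alpha\|_1-\|\beta\|_1\big|}{\|\beta\|_1}\le2\Delta.
$$

A trial succeeds with probability at least $\|\beta\|_1/2$, so Wald's identity gives the time bound. ∎

### B. The error of estimation with finite pools

We use Pinelis's inequality [19, Thm. 3.4] in its Bernstein form. Let $W$ be the sum of a finite martingale difference sequence in a Hilbert space. Suppose that, almost surely, each difference has norm at most $R$ and the conditional second moments sum to at most $V$. Then

$$
\Pr(\|W\|\ge1)\le2\exp\Big(-\frac1{2V+2R/3}\Big).\tag{4}
$$

**Lemma 6.** *Under Assumption 1, Algorithm 1 runs in time $O(d^2s^2)$, and*

$$
\mathbb EX=u^*g(M)b,\qquad|X|\le4^d\Gamma,\qquad\Pr(|X|>5\Gamma)\le4d\,e^{-s/(168d^3)}.
$$

*Consequently, if $s\ge168d^3\ln(4^{d+1}d/\delta)$, then $|\mathbb E\widetilde X-u^*g(M)b|\le\delta\Gamma$.*

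*Proof.* The case $\Gamma=0$ is trivial, so assume $\Gamma>0$.

*One pool.* We have $q\ge\sqrt{\rho\,r_y}$ and $q\ge\rho/2$. Together with (2), these show that a score of $\mathsf{Pool}(y;a,\rho)$ satisfies

$$
|\zeta|\le\sqrt2\operatorname{mass}(y),\qquad\mathbb E|\zeta|^2=\sum_{j:\,q(j)>0}\frac{|a(j)|^2|y(j)|^2}{q(j)}\le4\|y\|^2.\tag{5}
$$

*Mean, range and time.* Since $q(j)>0$ whenever $a(j)\neq0$, the conditional mean of $h_k$ given the earlier pools is $My_k$. Likewise, the conditional mean of $X$ is $u^*z$. By (3), $\mathbb Ey_k=T_k(M)b$, so $\mathbb EX=u^*g(M)b$.

By (5), $\operatorname{mass}(h_k)\le\sqrt2\operatorname{mass}(y_k)$. Induction in (3) gives $\operatorname{mass}(y_k)\le4^k$, and hence $|X|\le4^d\Gamma$.

Each $y_k$ has a list of length $O(ds)$, and $z$ has a list of length $O(d^2s)$. Each pool uses its list $O(s)$ times, so the total time is $O(d^2s^2)$.

*Tail.* Subtract the exact Chebyshev recurrence from (3) and solve for the error. With $c_0=1$ and $c_l=2$ for $l\ge1$, this gives

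$$
y_k-T_k(M)b=\sum_{l<k}c_l\,U_{k-1-l}(M)\,(h_l-My_l).\tag{6}
$$

Let $G_k$ be the event that $\|y_l\|\le2$ for all $l\le k$ and $\operatorname{mass}(h_l)\le5$ for all $l<k$. These events are decreasing, $G_0$ always holds, and $G_k$ is determined before pool $k$ is drawn. On $G_k$ with $k\le d-1$, we have $\operatorname{mass}(y_k)\le1+10k\le10d$. By (5), the scores of pool $k$ then satisfy

$$
|\zeta|\le15d,\qquad\mathbb E\big[|\zeta|^2\,\big|\,\text{earlier pools}\big]\le16.\tag{7}
$$

Put $\varepsilon=2e^{-s/(168d^3)}$ and fix $1\le k\le d-1$. Let $W_k$ be the right side of (6) with its $l$-th term multiplied by $\mathbf 1_{G_l}$. It is a sum of at most $ds$ martingale differences of the form

$$
\frac{\mathbf 1_{G_l}\,c_l}{s}\,U_{k-1-l}(M)\,(\zeta_t\,m_{j_t}-My_l).
$$

By (7), each has norm at most $60d^2/s$ and conditional second moment at most $64d^2/s^2$. Thus (4) gives $\Pr(\|W_k\|\ge1)\le\varepsilon$. On $G_{k-1}$ we have $y_k=T_k(M)b+W_k$, so $\|y_k\|\le1+\|W_k\|$.

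Next, $\operatorname{mass}(h_{k-1})$ is the average of the $|\zeta_t|$ in pool $k-1$. On $G_{k-1}$ its conditional mean is at most $4$. By (4) and (7), it exceeds $5$ with conditional probability at most $2e^{-s/(32+10d)}\le\varepsilon$. Hence $\Pr(G_{k-1}\setminus G_k)\le2\varepsilon$.

Finally, on $G_{d-1}$ the vector $z/\Gamma$ has norm at most $2$ and mass at most $10d$. The scores of the last pool, divided by $\Gamma$, therefore satisfy (7). So $|X|>5\Gamma$ has conditional probability at most $\varepsilon$. The total failure probability is at most $2d\varepsilon$, as claimed.

The last assertion follows from $|\mathbb EX-\mathbb E\widetilde X|\le4^d\Gamma\Pr(|X|>5\Gamma)$. ∎

### C. The error of the squaring coin

**Lemma 7.** *If the signs have mean $\mu\in[-1,1]$, Algorithm 2 accepts with probability in $[\mu^2,\mu^2+\delta]$. It uses $O(\log(1/\delta))$ signs in expectation, uniformly in $\mu$.*

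*Proof.* By symmetry assume $\mu\ge0$, and extend both walks to infinite time. By the gambler's ruin formula, a walk at $x>0$ later visits $0$ with probability $\big(\frac{1-\mu}{1+\mu}\big)^x$. A walk at $x<0$ does so almost surely. The first return time $R$ therefore satisfies $\Pr(R=\infty)=\mu$. The algorithm accepts whenever neither walk ever returns, which gives the lower bound $\mu^2$.

*Survival.* A path of length $k$ that ends at $0$ has probability $(1-\mu^2)^{k/2}2^{-k}$. For the symmetric walk, with $m=\lfloor t/2\rfloor$,

$$
\Pr\nolimits_0(R>t)=\binom{2m}m4^{-m}\le(2m+1)^{-1/2}\le t^{-1/2}.
$$

It follows that $\Pr(t<R<\infty)\le e^{-\mu^2t/2}\,t^{-1/2}$. Since $xe^{-x^2/2}\le1$,

$$
\Pr(\text{neither walk returns by time }t)\le\big(\mu+e^{-\mu^2t/2}t^{-1/2}\big)^2\le\mu^2+\frac3t.\tag{8}
$$

*Acceptance.* If the algorithm accepts, then one of two events occurs. Either neither walk returns by time $N$, or some walk has $S_t^2\ge2\Lambda t$ at a time $t\le N$ and visits $0$ afterwards. By (8), the first event has probability at most $\mu^2+\delta/2$.

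For the second event, fix a walk and a time $t$. Hoeffding's inequality gives $\Pr(S_t\le-\sqrt{2\Lambda t})\le e^{-\Lambda}$. For $x>0$,

$$
\Pr(S_t=x\text{ and the walk later visits }0)=\Pr(S_t=x)\Big(\frac{1-\mu}{1+\mu}\Big)^x=\Pr(S_t=-x).
$$

So the positive values also contribute at most $e^{-\Lambda}$. A union bound over the two walks and all $t\le N$ gives $4Ne^{-\Lambda}=\delta/2$.

*Cost.* We sum over $1\le t<N$ the probability that the algorithm is still running after step $t$. By (8), the terms with $\mu^2t\le8\Lambda$ total at most $8\Lambda+3(1+\ln N)$.

If $\mu^2t>8\Lambda$, then $\sqrt{2\Lambda t}<\mu t/2$, so the algorithm continues only if some walk is below $\mu t/2$. By Hoeffding's inequality, this has probability at most $2e^{-\mu^2t/8}\le2e^{-\Lambda}$. These terms total at most $1$. ∎

### D. Proof of Theorem 1

**Bounding $\Gamma$.** Clearly $|g(t)|\le2/|t|$. Bernstein's inequality $|P'(t)|\le d/\sqrt{1-t^2}$ gives $|g(t)|\le2d$ for $|t|\le1/2$. Hence

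$$
|g(t)|\le\min\{4d,\,2/|t|\}\quad\text{on }[-1,1].\tag{9}
$$

The average of $|g(\cos\theta)|^2$ over $\theta$ is therefore $O(d)$. Parseval's identity gives $\sum_l|\gamma_l|^2=O(d)$. By Cauchy–Schwarz, $\Gamma=O(d)$, and so $B=O(d)$.

**Bounding the pool error.** Since $M$ is Hermitian,

$$
v(i)=P(0)\,b(i)+w(i)\,m_i^*g(M)b.
$$

Also $|b(i)|^2\le2Q(i)$ and $w(i)^2\le4Q(i)$, so $v(i)=0$ whenever $Q(i)=0$. For every other $i$ we have $|Y|\le(\sqrt2+10\Gamma)/B\le1$, and the signs are well defined.

Put $\mu_i=\mathbb E[Y\mid i]$ and $\mu_i^\circ=v(i)/(B\sqrt{Q(i)})$. Both have modulus at most one, the second because $\|g(M)\|\le\Gamma$. Lemma 6 gives $|\mu_i-\mu_i^\circ|\le2\delta\Gamma/B\le\delta$. Hence

$$
\big||\mu_i|^2-|\mu_i^\circ|^2\big|\le2\delta.\tag{10}
$$

**Bounding the coin error.** Given $i$ and the choice in step 1, the signs are i.i.d. with mean $\Re\mu_i$ or $\Im\mu_i$. By Lemma 7, the probability $a_i$ of accepting candidate $i$ satisfies

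$$
\tfrac12|\mu_i|^2\le a_i\le\tfrac12|\mu_i|^2+\delta.\tag{11}
$$

**Finishing the proof.** A trial outputs $i$ with probability $\alpha(i)=Q(i)a_i$. Let $\beta(i)=|v(i)|^2/(2B^2)$. By (10) and (11),

$$
\|\alpha-\beta\|_1\le2\delta=\frac{\Delta\nu^2}{2B^2}\le\Delta\|\beta\|_1.
$$

Lemma 5 gives correctness and at most $4B^2/\nu^2$ expected trials. Each trial calls Algorithm 1 an expected $O(L)$ times. Each call takes time $O(d^2s^2)=O(d^8(d+L)^2)$. Multiplying these bounds proves the first claim.

For the variant, take $s=1$, use $X$ in place of $\widetilde X$, and set $B=2+2\cdot4^d\Gamma$, with $\delta$ defined from $B$ as before. By Lemma 6, $|Y|\le1$ and $\mu_i=\mu_i^\circ$. The same argument gives expected time $2^{O(d)}L/\nu^2$. ∎

### E. Proof of Theorem 2

**Upper bound.** Write $H=A^*A=\sum_i\pi(i)\,u_iu_i^*$, where $\pi(i)$ is now the squared norm of row $i$ and $u_i^*$ is the normalized row. We first construct an unbiased estimate of $f(H)b$.

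Given $y$, draw $i\sim\pi$ and then $j\sim\mathcal D_{u_i}$. The vector $u_i\,y(j)/u_i(j)$ has mean $Hy$, and its coefficient has second moment at most $\|y\|^2$. Let $\widehat h_k$ be the average of $s=32d^3$ independent such vectors for $y=y_k$. Run (3) from $y_0=b$ with $h_k=2\widehat h_k-y_k$.

Then (6) holds with $2H-I$, which has norm at most one, in place of $M$. The terms of (6) are centered and orthogonal in $L^2$. By induction, for $k\le d$,

$$
\mathbb E\|y_k\|^2\le1+\frac{16d^3}s\max_{l<k}\mathbb E\|y_l\|^2\le2.
$$

Consequently $\mathbb E\operatorname{mass}(\widehat h_k)^2\le2$. We store $y_k$ in the solved form

$$
y_k=(-1)^kb+\sum_{l<k}2c_l\,U_{k-1-l}(-1)\,\widehat h_l,
$$

whose coefficients have modulus at most $4d$.

We have $|f|\le4d$ on $[0,1]$, using (9) in the odd case. So the coefficients of $f$ in the basis $T_k(2x-1)$ have modulus at most $8d$. The corresponding combination $z$ of the $y_k$ is computed in time $\mathrm{poly}(d)$ and satisfies

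$$
\mathbb Ez=f(H)b,\qquad\mathbb E\|z\|^2\le\mathbb E\operatorname{mass}(z)^2\le V,
$$

for a known $V=O(d^8)$.

Set $T=\lceil5V/(\nu^2\Delta)\rceil$. Suppose a random vector $Z$ has mean $m$, with $\|m\|^2\le V$ and $\mathbb E\|Z-m\|^2\le V/T$. For any event $F$ with $\Pr(F)\le1/T$,

$$
\sum_j\Big|\mathbb E\big[|Z(j)|^2\mathbf 1_{F^c}\big]-|m(j)|^2\Big|\le\frac VT+\mathbb E\big[\|Z\|^2\mathbf 1_F\big]\le\frac{5V}T.\tag{12}
$$

*Even $P$.* A trial forms the average $Z$ of $T$ fresh copies of $z$. It fails on the event $F=\{\operatorname{mass}(Z)>2\sqrt V\}$, which has probability at most $1/T$ by Chebyshev's inequality. Otherwise it draws $j\sim r_Z$ and accepts with probability $|Z(j)|^2/(4Vr_Z(j))$. This is at most one by (2).

*Odd $P$.* Here $v(i)=\sqrt{\pi(i)}\,u_i^*f(H)b$. A trial draws $i\sim\pi$ and forms the scalar average $Z$ of $T$ independent copies of $z(j)/u_i(j)$, each with a fresh $z$ and a fresh $j\sim\mathcal D_{u_i}$. Each copy has mean $u_i^*f(H)b$ and second moment at most $V$. The trial fails on $F=\{|Z|>2\sqrt V\}$, which again has probability at most $1/T$. Otherwise it accepts $i$ with probability $|Z|^2/(4V)$.

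In both cases, (12) shows that the output probabilities of a trial are within $5/(4T)$ in $\ell_1$ of $\beta=|v|^2/(4V)$. Since $5/(4T)\le\Delta\|\beta\|_1$, Lemma 5 applies. There are at most $8V/\nu^2$ expected trials, and each takes time at most $T\,\mathrm{poly}(d)$.

**Lower bound.** Let $k=\lfloor1/(4\Delta)\rfloor$, $n=2k^2$ and $b=\mathbf 1/(2k)\in\mathbb R^{2n}$. For an injection $\sigma:\{1,\dots,n\}\to\{1,\dots,2n\}$ with image $S$, let row $i$ of $A$ be $u_i^*/\sqrt n$, where

$$
u_i=\frac{b-e_{\sigma(i)}}{\sqrt{2-1/k}}.
$$

Each $u_i$ is a unit vector, and $u_iu_i^*b=(b-e_{\sigma(i)})/2$. Hence $\|A\|_F=1$ and

$$
v=A^*Ab=\frac{k\mathbf 1-\mathbf 1_S}{4k^2}.
$$

It follows that

$$
\|v\|^2\ge\frac18,\qquad\mathcal D_v(S)=\frac{(k-1)^2}{(k-1)^2+k^2}\le\frac12-\frac1{2k}.
$$

Choose $\sigma$ uniformly at random. All row norms are equal, so each oracle call can be simulated by revealing at most one value $\sigma(i)$.

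Condition on the random seed and on the $t$ values revealed when the algorithm stops. The remaining values form a uniform injection into the remaining columns. A revealed column lies in $S$, and every other column lies in $S$ with probability $(n-t)/(2n-t)\ge1/2-t/(2n)$. Therefore

$$
\frac12-\frac{\mathbb Et}{4k^2}\le\Pr(\text{output}\in S)\le\frac12-\frac1{2k}+\Delta\le\frac12-\frac1{4k}.
$$

This gives $\mathbb Et\ge k$, so some $\sigma$ requires at least $k$ expected calls. ∎

### F. Proof of Theorem 3

Let $n=\lceil1/\Delta\rceil$, and index the coordinates by $0,\dots,n$. For $c\in\{\pm1\}^n$ with average $\bar c$, set

$$
A=\frac1{\sqrt2}\begin{pmatrix}1&0\\0&\mathbf 1^*/\sqrt n\end{pmatrix},\qquad b=\frac1{\sqrt2}\begin{pmatrix}1\\c/\sqrt n\end{pmatrix}.
$$

Then $v=A^*Ab=(1;\ \bar c\,\mathbf 1/\sqrt n)/\sqrt8$. So $\|v\|\ge1/3$, and $\mathcal D_v$ gives the nonzero indices total probability $\bar c^2/(1+\bar c^2)$. The matrix, all norms and all sampling distributions are independent of $c$. Each oracle call therefore reveals at most one sign of $c$.

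Let $R(\mu)$ be the probability that the sampler outputs a nonzero index when the signs of $c$ are i.i.d. with mean $\mu$. Since $\mu^2\le\mathbb E\bar c^2\le\mu^2+\Delta$,

$$
\mu^2/2-\Delta\le R(\mu)\le\mu^2+2\Delta.\tag{13}
$$

**Expected cost.** Let $E$ be the expected number of calls on $c=\mathbf 1$. By Markov's inequality, with probability at least $1/2-\Delta-1/4\ge1/5$ the sampler outputs a nonzero index on this input within $4E$ calls.

For each seed with this behavior, a uniformly random $c$ gives the same answers with probability at least $2^{-4E}$. Thus $2^{-4E}/5\le R(0)\le2\Delta$, which proves (a).

**Worst-case cost.** Suppose the sampler never makes more than $T$ calls. Summing over the leaves of its randomized decision tree gives

$$
R(\mu)=\sum_{a+a'\le T}W_{a,a'}(1+\mu)^a(1-\mu)^{a'},\qquad W_{a,a'}\ge0.
$$

For $0\le\mu\le1/4$ we have $(1\pm\mu)^2\le(1\pm2\mu)\,e^{2\mu^2}$. Cauchy–Schwarz then yields

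$$
R(\mu)^2\le e^{2\mu^2T}R(0)\,R(2\mu).
$$

Take $\mu^2=100\Delta$ and apply (13). We obtain $49^2\le2\cdot402\,e^{200\Delta T}$. Since $2401/804>e$, this proves (b). ∎

### G. Proof of Corollary 4

Here $\|A\|_F\le1$. The dilation (1) satisfies Assumption 1 with $w(x)=\sqrt{p(x)}$, $w(\omega)=\sqrt{\tau(\omega)}$ and $\pi=w^2/2$. Indeed, the squared entries of $m_x$ are dominated by $\tau$, and those of $m_\omega$ by $p$.

Let $u_\omega=\sqrt p\,\phi(\cdot,\omega)$, a unit atom supported on $\mathcal X$. Then

$$
\lambda\,\ell(\omega)=\tau(\omega)\kappa(\omega)\,\theta_\omega,\qquad\theta_\omega=\lambda\,u_\omega^*(M^2+\lambda I)^{-1}u_\omega\in[\lambda/2,1].
$$

Also $\sum_\omega\ell(\omega)\ge\|A\|_F^2/(\|A\|_F^2+\lambda)\ge1/2$.

Put $\eta=\lambda\Delta/16$, and choose $K=O(\lambda^{-1}\log(1/\eta))$ with $(1+\lambda)^{-K}\le\eta$. Define

$$
g(t)=\frac\lambda{1+\lambda}\sum_{k<K}\Big(\frac{1-t^2}{1+\lambda}\Big)^k.
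$$

On $[-1,1]$, this polynomial takes values in $[0,1]$ and is within $\eta$ of $\lambda/(t^2+\lambda)$. Its degree is less than $d=2K$, so Parseval's identity gives $\Gamma\le\sqrt{2d}$.

Apply Lemma 6 with $u=b=u_\omega$ and $\delta=\eta/\sqrt{2d}$. Then $|\Re\widetilde X|\le5\sqrt{2d}$, and the mean of $\Re\widetilde X$ is within $2\eta$ of $\theta_\omega$.

Average $O(d\lambda^{-2}\log(d/\eta))$ independent copies. By Hoeffding's inequality, the average is within $\lambda/4$ of its mean, and hence in $[0,2]$, except with probability $\eta/(5\sqrt{2d})$. Its projection $Z$ onto $[0,2]$ therefore satisfies $|\mathbb EZ-\theta_\omega|\le3\eta$.

A trial draws $\omega\sim\tau$ and accepts with probability $\kappa(\omega)Z/2$. Its output probabilities are within $3\eta/2$ in $\ell_1$ of $\beta=\lambda\ell/2$, and $\|\beta\|_1\ge\lambda/4$. By Lemma 5, repeating the trial gives error at most $\Delta/2$. Stopping after $O(\lambda^{-1}\log(2/\Delta))$ trials adds at most $\Delta/2$.

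Up to polylogarithmic factors, there are $\lambda^{-1}$ trials, each with $\lambda^{-3}$ calls to Algorithm 1, and each call takes time $\lambda^{-10}$. ∎
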